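# Optimal trial complexity of data-driven iterative learning control for linear systems with output disturbance and limited input energy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many trials iterative learning control (ILC) needs for an unknown single-input single-output linear time-invariant system. The input is limited in Euclidean norm, and the output disturbance of each trial is arbitrary with Euclidean norm at most $\delta$. Let $E\ge\delta$ bound the initial tracking error, and suppose that the reference can be tracked with half of the admissible input norm. The contributions are: 1) a model-free ILC method whose error after $M$ trials is at most $474\,\delta(E/\delta)^{1/F_{M+1}}$ for every such system and every trial length $N$, where $F_k$ is the $k$-th Fibonacci number, 2) a worst-case lower bound for all learning laws, which matches this error up to an absolute constant when $N\ge(E/\delta)^{25}$. Reaching a fixed, sufficiently large multiple of $\delta$ takes $\log_\varphi\ln\min\{N,E/\delta\}+O(1)$ trials, where $\varphi$ is the golden ratio. The upper bound is extended to any fixed input margin, to multivariable systems and to continuous time.

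## 1. Introduction

Iterative learning control (ILC) improves the input of a system that repeats one task, using the measurements of earlier trials. Every trial is a physical experiment, so the number of trials is the main cost of learning. When the system is unknown and its output is disturbed, the same trials must also supply the information about the dynamics.

Data-driven ILC methods obtain this information in several ways. Janssens et al. (2011, 2013) filter the signals of previous trials or estimate the convolution matrix from them. Kim and Zou (2013) and de Rozario and Oomen (2019) invert measured frequency responses. Bolder et al. (2018) and Aarnoudse and Oomen (2021) measure gradients by time-reversed experiments. Jiang and Chu (2022) use the fundamental lemma of Willems et al. (2005).

The starting point of this paper is Wang et al. (2023), who treat bounded output disturbances and input box-constraints. They combine an offline data-driven representation with the inexact gradient methods of Devolder et al. (2014). Their cost bound after $j$ trials is $O(1/j)$ plus an offset for the classical method, and $O(1/j^2)$ plus a linearly growing offset for the accelerated method. The offset contains the error of the offline representation. Whether some learning law reaches the disturbance level quickly, uniformly over all systems, is the first question of this paper.

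The second question is how fast any learning law can be. For unstructured matrices, Krylov methods are optimal in the worst case (Dereziński et al., 2026). This does not settle the matter for time-invariant systems, because a Toeplitz matrix is recovered from two exact matrix-vector products (Halikias & Townsend, 2022). Any obstruction must come from the disturbance and the input limit together. Experiment design under energy-bounded disturbances has been studied for parametric models (Venkatasubramanian et al., 2024). We know of no published matching bounds on the number of ILC trials for systems of unrestricted order.

Both questions are answered here for a limit on the input energy and a disturbance of norm at most $\delta$. The contributions are the following.

- An ILC method is designed that needs no model, order, gain bound, relative degree or minimum-phase property. If the reference is trackable with an input margin, the error approaches $O(\delta)$ doubly exponentially fast, and disturbances do not accumulate (Theorems 4.1 and 4.2).
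- The rate is proved optimal among all learning laws on long trials. The optimal exponents of the ratio of initial error to disturbance are $1,\frac12,\frac13,\frac15,\frac18,\dots$ (Theorem 5.2). For every trial length, the number of trials needed is determined up to an additive constant (Theorem 5.3).
- The quadratic cost with an input weight is minimized up to $O(\delta^2)$ in doubly logarithmically many trials. This needs a bound on the optimal cost, but not a trackable reference (Theorem 4.3).

The input set in this paper is a Euclidean ball. The box-constraints of Wang et al. (2023) are not covered.

Section 2 states the problem. Section 3 constructs the representation and the probing inputs. Section 4 gives the ILC design, and Section 5 proves the lower bound. Section 6 contains two examples, and Section 7 concludes.

## 2. Problem statement

Consider a single-input single-output (SISO) linear time-invariant system over trials of $N$ samples. In lifted form, the measurement in trial $j$ is

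$$\tilde y_j=Gv_j+c+d_j,\qquad v_j\in\mathcal Q:=\{u\in\mathbb R^N:\|u\|\le R\}.\tag{1}$$

Here $v_j$ is the applied input, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The unknown matrix $G$ is lower triangular and Toeplitz. For a state-space model its first column is $(CB,CAB,\dots,CA^{N-1}B)$. The unknown vector $c\in\mathbb R^N$ is arbitrary, and collects the initial response and any repeating disturbance. No further condition is placed on $G$.

**Assumption 1.** The disturbances satisfy $\|d_j\|\le\delta$ for all $j$, where $\delta>0$.

The disturbance may be structured and may depend on the input. A bound $\bar d$ on each sample, as in Wang et al. (2023), implies Assumption 1 with $\delta=\sqrt N\bar d$.

For a reference $r$, the exact tracking error of an input $u$ is $\varepsilon(u)=r-c-Gu$. Throughout,

$$E\ge\|\varepsilon(0)\|,\qquad \eta:=\min_{\|u\|\le R/2}\|\varepsilon(u)\|.$$

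The margin $1/2$ is chosen for simplicity and is relaxed in Theorem 4.2.

A *learning law with $M$ trials* chooses $v_1,\dots,v_M\in\mathcal Q$, each from the earlier measurements, and then returns an input $u_M\in\mathcal Q$. The trial inputs are experiments and need not track $r$.

Let $\mathcal C_N(E)$ be the class of tasks $(G,c,r)$ with $\|\varepsilon(0)\|\le E$ and $\eta=0$. The minimax error is

$$\mathcal E_N(M)=\inf_{\text{laws}}\ \sup_{\mathcal C_N(E)}\ \sup_{\|d_j\|\le\delta}\|\varepsilon(u_M)\|,$$

where the laws are deterministic and may use $r,N,R,E,\delta$. Let $F_1=F_2=1$, $F_{k+1}=F_k+F_{k-1}$ and $\varphi=(1+\sqrt5)/2$. The main goal is to prove that, for $M\ge1$, $E\ge\delta$ and $N\ge(E/\delta)^{25}$,

$$\frac{\delta}{725}\Big(\frac E\delta\Big)^{1/F_{M+1}}\ \le\ \mathcal E_N(M)\ \le\ 474\,\delta\Big(\frac E\delta\Big)^{1/F_{M+1}}.\tag{2}$$

## 3. Data-driven representation

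The first subsection describes the inputs whose response can be predicted from one experiment. The second designs the experiment so that one of these inputs tracks well.

### 3.1. Basic formulation

A vector $x\in\mathbb R^N$ is identified with the polynomial $x(z)=\sum_{k=0}^{N-1}x[k]z^k$. Let $f$ be analytic in the open unit disc $\mathbb D$, with real Taylor coefficients. We use the following notation:

- $[f]_N$ is the vector of the first $N$ coefficients of $f$.
- $\mathcal T(f)$ is the lower triangular Toeplitz matrix with first column $[f]_N$.
- $\|f\|$ is the $\ell_2$ norm of all coefficients, and $\|f\|_\infty=\sup_{\mathbb D}|f|$.

By Parseval's identity, $|f_1|\le|f_2|$ in $\mathbb D$ implies $\|f_1\|\le\|f_2\|$. Moreover,

$$\mathcal T(f_1)[f_2]_N=[f_1f_2]_N,\qquad \mathcal T(f_1)\mathcal T(f_2)=\mathcal T(f_1f_2),\qquad \|\mathcal T(f)\|\le\|f\|_\infty.\tag{3}$$

In particular, all these matrices commute with $G$. For a signal with several channels, $|x(z)|$ is the Euclidean norm over the channels, and $\mathcal T(f)$ acts on each channel.

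The first trial uses $v_1=0$ and gives $b:=r-\tilde y_1=\varepsilon(0)-d_1$. For a later trial with $v_j[0]\neq0$, define

$$\tilde G_j=\mathcal T(\tilde y_j-\tilde y_1)\,\mathcal T(v_j)^{-1},\qquad \|u\|_{v_j}=\|\mathcal T(u)\,\mathcal T(v_j)^{-1}\|.\tag{4}$$

Representations of this kind are due to Janssens et al. (2011, 2013). The norm $\|u\|_{v_j}$ is the gain of the causal filter that turns $v_j$ into $u$.

**Lemma 3.1.** *Under Assumption 1, $\|(\tilde G_j-G)u\|\le2\delta\|u\|_{v_j}$ for all $u$.*

*Proof.* Since $\tilde y_j-\tilde y_1=Gv_j+d_j-d_1$, the rules (3) give
$$(\tilde G_j-G)u=\mathcal T(d_j-d_1)\mathcal T(v_j)^{-1}u=\mathcal T(u)\mathcal T(v_j)^{-1}(d_j-d_1).\qquad\square$$

### 3.2. Probe design

For a nonzero signal $x$ with one or more channels, define

$$\mathcal A[x](z)=a_0+2\sum_{k\ge1}a_kz^k,\qquad a_k=\frac1{2\pi}\int_{-\pi}^{\pi}|x(e^{i\omega})|\cos(k\omega)\,d\omega .$$

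The real part of $\mathcal A[x]$ is the Poisson integral of the even function $|x(e^{i\omega})|$. The polynomial $x$ is the Poisson integral of its own boundary values. These facts and Parseval's identity give

$$\operatorname{Re}\mathcal A[x]>0\ \text{ and }\ |\mathcal A[x]|\ge|x|\ \text{ in }\mathbb D,\qquad \|\mathcal A[x]\|\le\sqrt2\,\|x\|.\tag{5}$$

Given an input $u\in\mathcal Q$ and an estimate $e$ of its tracking error, define the probe

$$\mathcal V(u,e)=[V]_N,\qquad V=\frac R2\,\mathcal A\Big[\Big(\frac uR,\frac e{\|e\|}\Big)\Big].\tag{6}$$

If $e=0$, any unit vector replaces $e/\|e\|$. By (5), $\|V\|\le R$ and $V(0)>0$. The probe therefore lies in $\mathcal Q$ and can be used in (4). Furthermore,

$$|u|\le2|V|,\qquad |e|\le\frac{2\|e\|}{R}|V|\qquad\text{in }\mathbb D.\tag{7}$$

Thus $V$ is a minimum-phase signal whose spectrum covers both the input and the amplified error.

The analysis needs a causal filter that is close to one where the probe is strong and close to zero where it is weak. Analytic cut-off functions of this kind come from the interpolation theory of Hardy spaces (Bourgain, 1984; Kislyakov, 1999). The following version is elementary. The function $\psi$ is needed only for Theorem 4.3.

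**Lemma 3.2.** *Let $V,W$ be analytic in $\mathbb D$, with real coefficients and positive real part. Let $\kappa>0$ and $t=|W|/(\kappa|V|)$. There are analytic functions $\chi,\psi$ with real coefficients such that, in $\mathbb D$,*

$$|\chi|\le\min\{3/2,\,3/t\},\qquad |1-\chi|\le\min\{3/2,\,3t\},\tag{8}$$

$$|\arg\psi|\le\pi/4,\qquad |1-\chi|^2\le9|\psi|,\qquad|\psi|\le\min\{1,t^{1/4}\}.\tag{9}$$

*Proof.* With principal square roots, $s=\sqrt W/\sqrt{\kappa V}$ has positive real part and $|s|^2=t$. Put $\sigma=1/(1+s)$ and $x=2\sigma-1=(1-s)/(1+s)$. Then

$$|x|<1,\qquad|\sigma|^2\le\frac1{1+t},\qquad|1-\sigma|^2\le\frac t{1+t}.$$

Define $\chi=(2+3x-x^3)/4$. Then $|\chi|\le3/2$ and $|1-\chi|\le3/2$. The factorizations

$$\chi=\sigma^2(2-x),\qquad1-\chi=(1-\sigma)^2(2+x)$$

give the rest of (8). Since $\operatorname{Re}(1-\sigma)>0$ and $|1-\sigma|\le1$, the function $\psi=\sqrt{1-\sigma}$ satisfies (9). $\square$

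**Lemma 3.3.** *Let $u\in\mathcal Q$, $e\in\mathbb R^N$, $v=\mathcal V(u,e)$ and $h\ge1$. There is $u'\in\mathcal Q$ with $\|u'\|_v\le54h$ and*

$$\|\varepsilon(u')\|\le\frac32\eta+\frac32\|\varepsilon(u)-e\|+\frac{\|e\|}{4h}.\tag{10}$$

*Proof.* Let $u^*$ attain $\eta$, with $\|u^*\|\le R/2$. If $u^*=0$, take $u'=0$. Otherwise let $W=\mathcal A[u^*]$, so that $|u^*|\le|W|$ and $\|W\|\le R/\sqrt2$. Apply Lemma 3.2 with $V$ from (6) and $\kappa=17h$, and put

$$f=\chi u^*+(1-\chi)u,\qquad u'=[f]_N.$$

By (8), $\|(1-\chi)V\|\le3\|W\|/\kappa\le R/(8h)$. Hence (7) gives

$$\|(1-\chi)u\|\le\frac R{4h},\qquad\|(1-\chi)e\|\le\frac{\|e\|}{4h}.\tag{11}$$

It follows that $\|u'\|\le\frac32\cdot\frac R2+\frac R4=R$.

Next, (7) and (8) give $|f|\le3\kappa|V|+3|V|\le54h|V|$ in $\mathbb D$. Since $V$ has no zeros there, $\|u'\|_v=\|\mathcal T(f/V)\|\le54h$.

Finally, $G$ commutes with $\mathcal T(\chi)$, so

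$$\varepsilon(u')=\mathcal T(\chi)\varepsilon(u^*)+\mathcal T(1-\chi)\big(\varepsilon(u)-e\big)+\mathcal T(1-\chi)e.$$

Now (8) and (11) give (10). $\square$

**Remark 1.** The input $u'$ depends on the unknown $u^*$ and is used only in the analysis. The probe depends only on $u$ and $e$.

## 4. ILC design

The method alternates between a probing trial and a norm-optimal update. The update is restricted to the inputs for which the latest representation is reliable.

> **Algorithm 1.** Fibonacci data-driven iterative learning control
>
> **Require:** reference $r$, input limit $R$, number of trials $M$, parameter $h\ge1$.
>
> **Ensure:** input $u_M$.
>
> 1. Set $h_j=h^{F_{M+1-j}}$ for $j=0,\dots,M$.
> 2. Apply $v_1=0$. Set $b=r-\tilde y_1$, $u_1=0$ and $e_1=b$.
> 3. For $j=2,\dots,M$:
>    - Apply $v_j=\mathcal V(u_{j-1},e_{j-1})$, measure $\tilde y_j$ and form $\tilde G_j$ by (4).
>    - Compute
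> $$u_j\in\arg\min\big\{\|b-\tilde G_ju\|:\ u\in\mathcal Q,\ \|u\|_{v_j}\le54h_j\big\}.\tag{12}$$
>    - Set $e_j=b-\tilde G_ju_j$.

Problem (12) is a semidefinite program with a compact feasible set that contains $0$.

**Theorem 4.1.** *Consider Algorithm 1 for system (1) under Assumption 1. For all $N,G,c,r$, all $M\ge1$ and all $h\ge1$,*

$$\|\varepsilon(u_M)\|\le2\eta+473\,h\delta+E\,h^{1-F_{M+1}}.\tag{13}$$

*In particular, if $E\ge\delta$ and $h=(E/\delta)^{1/F_{M+1}}$, then*

$$\|\varepsilon(u_M)\|\le2\eta+474\,\delta\,(E/\delta)^{1/F_{M+1}}.\tag{14}$$

*Proof.* The sequence $h_j\ge1$ is nonincreasing, and $h_{j-1}=h_jh_{j+1}$ for $1\le j<M$. By Lemma 3.1, every $u$ that is feasible in (12) satisfies

$$\|\varepsilon(u)-(b-\tilde G_ju)\|\le\delta+108\,\delta h_j\le109\,\delta h_j.\tag{15}$$

Put $\beta=364\delta+E/h_0$. We show by induction that

$$\|\varepsilon(u_j)-e_j\|\le109\,\delta h_j,\qquad\|e_j\|\le2\eta+\beta h_{j-1}.\tag{16}$$

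For $j=1$, this follows from $\varepsilon(0)-e_1=d_1$ and $\|e_1\|\le E+\delta$.

Suppose that (16) holds for some $j<M$. The first inequality for $j+1$ is (15). For the second, apply Lemma 3.3 to $(u_j,e_j)$ with parameter $h_{j+1}$. The resulting $u'$ is feasible in (12) at trial $j+1$. By the optimality of $u_{j+1}$ and (15),

$$\begin{aligned}\|e_{j+1}\|&\le\|\varepsilon(u')\|+109\,\delta h_{j+1}\\
&\le\frac32\eta+\frac32\cdot109\,\delta h_j+\frac{2\eta+\beta h_{j-1}}{4h_{j+1}}+109\,\delta h_{j+1}\\
&\le2\eta+\Big(273\,\delta+\frac\beta4\Big)h_j\ \le\ 2\eta+\beta h_j.\end{aligned}$$

The last step uses only $\beta\ge364\delta$. This proves (16).

Add the two inequalities in (16) at $j=M$. Since $h_{M-1}=h_M=h$ and $h_0=h^{F_{M+1}}$, this gives (13), and (14) follows by substitution. $\square$

The proof shows where the Fibonacci numbers come from. Let $\eta=0$ and choose $h$ as in (14). After trial $j$, the error has a known part of order $\delta h_{j-1}$ and an unknown part of order $\delta h_j$. The next trial divides the known part by $h_{j+1}$ and reveals the unknown part. These two contributions balance when $h_{j-1}=h_jh_{j+1}$.

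**Remark 2.** With $h=2$, the algorithm uses neither $\delta$ nor $E$, and its error is at most $2\eta+946\,\delta+2E\cdot2^{-F_{M+1}}$. The disturbance term does not grow with $M$, so no switch to a slower method is needed.

The proof uses little beyond causality and time invariance, which allows three extensions.

**Theorem 4.2.** *Under Assumption 1, each of the following holds for a variant of Algorithm 1.*

*(a) Let $0<\theta<1$ and $\eta_\theta=\min_{\|u\|\le(1-\theta)R}\|\varepsilon(u)\|$. Then (13) holds with $(1+\theta)\eta_\theta$ in place of $2\eta$, and with a constant depending only on $\theta$ in place of $473$.*

*(b) For a system with $m$ inputs and any number of outputs, (13) holds with $\sqrt m\,\delta$ in place of $\delta$, after $1+m(M-1)$ trials.*

*(c) If the signals belong to $L^2[0,T]$ and $G$ is the causal convolution with a finite signed measure on $[0,T]$, then (13) holds unchanged.*

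*Proof.* (a) In Lemma 3.3, let $u^*$ attain $\eta_\theta$, and put $\kappa=34h/\theta$ and $L=\lceil16/\theta\rceil$. Replace $\chi$ by the mean of the functions $\chi_i$ that Lemma 3.2 gives for the parameters $4^i\kappa$, $0\le i<L$. With $t_i=4^{-i}t$, (8) gives $|\chi_i|\le1+3\min\{t_i,1/t_i\}$. These minima sum to at most $8/3$. Hence

$$|\chi|\le\min\{1+\theta/2,\ 4^L/t\},\qquad|1-\chi|\le\min\{3/2,\,3t\}.$$

Since $\|W\|\le\sqrt2R$, both bounds in (11) gain a factor $\theta$. Therefore

$$\|u'\|\le(1+\theta/2)(1-\theta)R+\theta R/4\le R,\qquad\|u'\|_v\le K_\theta h,$$

where $K_\theta=34\cdot4^L/\theta+3$, and

$$\|\varepsilon(u')\|\le\Big(1+\frac\theta2\Big)\eta_\theta+\frac32\|\varepsilon(u)-e\|+\frac{\theta\|e\|}{4h}.$$

Use $K_\theta$ in place of $54$ in (12). The induction (16) then holds with $2K_\theta+1$ in place of $109$, with $\beta=\frac{10}3(2K_\theta+1)\delta+E/h_0$, and with $(1+\theta)\eta_\theta$ in place of $2\eta$. The last replacement is valid because $1+\theta/2+\theta(1+\theta)/4\le1+\theta$.

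(b) Apply the scalar probe (6) to each input channel in turn, and form each block of $\tilde G_j$ by (4). For $u=(u^1,\dots,u^m)$, let $\|u\|_v$ be the norm of the block row with blocks $\mathcal T(u^i)\mathcal T(v)^{-1}$. The $m$ disturbance differences have joint norm at most $2\sqrt m\,\delta$, so Lemma 3.1 holds with $\sqrt m\,\delta$. The proof of Lemma 3.3 is unchanged, because $\chi$ is scalar and the block row for $u'$ has norm at most $\sup_{\mathbb D}|f/V|$.

(c) Replace $\mathbb D$ by the right half-plane, polynomials by Laplace transforms, and $[\cdot]_N$ by restriction to $[0,T]$. Let $\mathcal A[x]$ be the Laplace transform of twice the causal part of the inverse Fourier transform of $|x(i\omega)|$. Its real part is again the Poisson integral of $|x|$, so (5) and (7) hold, as does Lemma 3.2.

In (12), optimize over real filters $q\in H^\infty$ with $\|q\|_\infty\le54h_j$ and $u=\mathcal T(q)v_j\in\mathcal Q$. Use $b-\mathcal T(q)(\tilde y_j-\tilde y_1)$ as the predicted error. A minimizer exists by weak-* compactness. Since $G$ commutes with $\mathcal T(q)$, (15) holds. The proof of Lemma 3.3 supplies the feasible filter $q=f/V$, and the induction is unchanged. $\square$

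When the reference is not trackable, the preceding bounds approximate the best error up to a factor. For the cost with an input weight $\gamma>0$,

$$J(u)=\|\varepsilon(u)\|^2+\gamma^2\|u\|^2,$$

the minimum can be reached up to an additive term. Let $u_\gamma$ minimize $J$ over $\mathbb R^N$.

**Theorem 4.3.** *Consider system (1) under Assumption 1, and suppose that $J(u_\gamma)\le\gamma^2R^2/4$. There is a learning law with $M$ trials, using only $r,R,\gamma,M$ and the measurements, such that*

$$\gamma\|u_M-u_\gamma\|\le\sqrt{J(u_M)-J(u_\gamma)}\le C_1\delta+3E\cdot2^{-1.1^M},$$

*where $C_1$ is an absolute constant.*

*Proof.* We first rewrite the optimality conditions. Let $\Pi$ be the time reversal on $\mathbb R^N$. Every matrix $\Pi\mathcal T(f)$ is symmetric, and $|\Pi x|=|x|$ on the unit circle. For $w=(u,p)\in\mathbb R^{2N}$, define

$$\mathcal Mw=(Gu+\gamma\Pi p,\ Gp-\gamma\Pi u),\qquad\rho(w)=(\varepsilon(0),0)-\mathcal Mw.$$

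Since $G^T\varepsilon(u_\gamma)=\gamma^2u_\gamma$, the point $w^*=(u_\gamma,\Pi\varepsilon(u_\gamma)/\gamma)$ satisfies $\rho(w^*)=0$. Also $\|w^*\|^2=J(u_\gamma)/\gamma^2\le R^2/4$. The symmetry of $\Pi G$ gives $\|\mathcal Mw\|^2=\|Gu\|^2+\|Gp\|^2+\gamma^2\|w\|^2$. Therefore

$$J(u)-J(u_\gamma)=\|G(u-u_\gamma)\|^2+\gamma^2\|u-u_\gamma\|^2\le\|\rho(w)\|^2.\tag{17}$$

Run Algorithm 1 with $w$ in place of $u$, starting from $w_1=0$ and $e_1=(b,0)$, with the schedule $h_j$ specified below. At trial $j$, predict $\rho(w)$ by substituting $b$ and $\tilde G_j$ for $\varepsilon(0)$ and $G$. Minimize the norm of this prediction subject to

$$\|w\|\le R,\qquad\|u\|_{v_j}\le54h_j,\qquad\|p\|_{v_j}\le54h_j.$$

Let $w_j$ be a minimizer and $e_j$ its predicted residual. By Lemma 3.1, the prediction error on the feasible set is at most $217\delta h_j$.

Next, we bound the residual of a feasible point at trial $j+1$. If $w^*=0$, the point $w'=0$ has zero residual. Otherwise use the construction of Lemma 3.3 with $W=\mathcal A[w^*]$ and $\kappa=17h_{j+1}$. It shows that $w'=[\chi w^*+(1-\chi)w_j]_N$ is feasible. Write

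$$x=(x_1,x_2)=w^*-w_j,\qquad\rho=(\rho_1,\rho_2)=\rho(w_j)=\mathcal Mx,\qquad X=\mathcal T(1-\chi).$$

Then

$$\rho(w')=\mathcal MXx=X\rho+\gamma(\Pi X-X\Pi)(x_2,-x_1).$$

Let $\|f\|_{L^2(\psi)}^2=\int|\psi||f|^2$, with normalized measure on the unit circle. By (9),

$$\|\rho(w')\|\le3\|\rho\|_{L^2(\psi)}+6\gamma\|x\|_{L^2(\psi)}.\tag{18}$$

The last term is controlled by a sector argument in the manner of Helson and Szegő (1960). Put $\Psi=\mathcal T(\psi)$. Since $\Pi\Psi G$ is symmetric, the terms containing $G$ cancel in

$$\langle\Pi x_2,\Psi\rho_1\rangle-\langle\Pi x_1,\Psi\rho_2\rangle=\gamma\sum_{i=1}^2\langle\Pi x_i,\Psi\Pi x_i\rangle=\gamma\int\operatorname{Re}\psi\,|x|^2.$$

The left side is at most $\|x\|_{L^2(\psi)}\|\rho\|_{L^2(\psi)}$, and $\operatorname{Re}\psi\ge|\psi|/\sqrt2$. Thus $\gamma\|x\|_{L^2(\psi)}\le\sqrt2\|\rho\|_{L^2(\psi)}$, and (18) gives

$$\|\rho(w')\|\le12\|\rho\|_{L^2(\psi)}\le12\|\rho-e_j\|+12\|e_j\|_{L^2(\psi)}.$$

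By (7) and (9), $\|\psi^4e_j\|\le2\|e_j\|\|W\|/(\kappa R)\le\|e_j\|/h_{j+1}$. Hölder's inequality yields

$$\|e_j\|_{L^2(\psi)}^2\le\|\psi^4e_j\|^{1/4}\|e_j\|^{7/4}\le h_{j+1}^{-1/4}\|e_j\|^2.$$

For a nonincreasing schedule, the optimality of $w_{j+1}$ now gives

$$\|e_{j+1}\|\le12\,h_{j+1}^{-1/8}\|e_j\|+13\cdot217\,\delta h_j.$$

Finally, choose $h_j=24^8\hat h_j$ with $\hat h_j=2^{1.1^{M-j}}$, and put $C_0=13\cdot217\cdot24^8$. Since $1.1^2\le1.1+1/8$, we have $\hat h_{j-1}\le\hat h_j\hat h_{j+1}^{1/8}$. Induction from $\|e_1\|\le E+\delta$ gives

$$\|e_j\|\le(2C_0\delta+E/\hat h_0)\,\hat h_{j-1}.$$

Here $\hat h_{M-1}<3$, and $\|\rho(w_M)\|\le\|e_M\|+217\delta h_M$ with $h_M=2\cdot24^8$. The law returns the first component of $w_M$, and (17) completes the proof. $\square$

## 5. Lower bound

This section shows that no learning law improves the order of (14) on long trials. The first lemma constructs causal systems that behave like $n$ independent scalar gains.

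**Lemma 5.1.** *Let $n\ge1$, $0<\xi\le1$ and $N\ge34n^4/\xi^3$. There are orthonormal vectors $\zeta_1,\dots,\zeta_n\in\mathbb R^N$, functions $\mu_k\ge0$ on $\mathbb R^N$ with $\sum_k\mu_k(v)=\|v\|^2$, and a linear map $\alpha\mapsto G(\alpha)$ from $\mathbb R^n$ to lower triangular Toeplitz matrices, such that*

$$\|G(\alpha)v\|\le\|\alpha\|_\infty\Big[\Big(\sum_{k:\alpha_k\ne0}\mu_k(v)\Big)^{1/2}+\xi\|v\|\Big],\tag{19}$$

$$\|G(\alpha)\zeta_k-\alpha_k\zeta_k\|\le3\xi\|\alpha\|_\infty,\qquad\|G(\alpha)^T\zeta_k-\alpha_k\zeta_k\|\le3\xi\|\alpha\|_\infty.\tag{20}$$

*If $\alpha\ge0$ and $\alpha\ne0$, then $G(\alpha)$ represents a stable minimum-phase system of relative degree one.*

*Proof.* Put $\omega_k=\pi(k-\frac12)/n$, $a=1-\xi/(4n^2)$ and $f(z)=(1-a)/(1-az)$. Define $G(\alpha)=\mathcal T(g)$, where

$$g(z)=\sum_{k=1}^n\alpha_k\big(f(ze^{i\omega_k})+f(ze^{-i\omega_k})\big).$$

The real part of $f$ is positive on the closed unit disc. For nonzero $\alpha\ge0$, the function $g$ therefore has no poles or zeros there. This proves the last claim, with transfer function $z^{-1}g(1/z)$.

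By linearity, assume $\|\alpha\|_\infty=1$. On the unit circle, $|f|\le1$ and $f(1)=1$. For $|\omega|\le\pi$ we have $|1-ae^{i\omega}|\ge|\sin(\omega/2)|\ge|\omega|/\pi$. Hence $|f(e^{i\omega})|\le\xi/(2n)$ when $\pi/(2n)\le|\omega|\le\pi$.

Let $I_k=\{\omega:\pi(k-1)/n\le|\omega|<\pi k/n\}$. At each $\omega\in I_k$, this bound applies to all terms of $g$ except one of index $k$. Thus

$$|g(e^{i\omega})|\le|\alpha_k|+\xi\ \text{ on }I_k,\qquad|g(e^{\pm i\omega_k})-\alpha_k|\le\xi.$$

With $\mu_k(v)=\frac1{2\pi}\int_{I_k}|v(e^{i\omega})|^2d\omega$, Parseval's identity gives (19).

Choose a multiple $N'$ of $2n$ with $32n^4/\xi^3\le N'\le N$. Let $x_\pm[\tau]=e^{\pm i\omega_k\tau}/\sqrt{N'}$ for $0\le\tau<N'$, and zero at all other integers. The vectors $\zeta_k=(x_++x_-)/\sqrt2$ are real and orthonormal.

A shift of $x_\pm$ by $\tau$ samples differs from $e^{\mp i\omega_k\tau}x_\pm$ by at most $\sqrt{2|\tau|/N'}$ in $\ell_2(\mathbb Z)$. The coefficients of $g$ satisfy $|g[\tau]|\le2n(1-a)a^\tau$. By Jensen's inequality,

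$$\sum_{\tau\ge0}|g[\tau]|\sqrt{2\tau/N'}\le2n\sqrt{\frac2{(1-a)N'}}\le\xi.$$

Convolution with $g$, or with its time reverse, therefore maps $x_\pm$ to within $2\xi$ of $\alpha_kx_\pm$. Restricting to the trial interval and using $2\sqrt2\le3$ gives (20). $\square$

**Theorem 5.2.** *Let $M\ge1$, $E\ge\delta$ and $N\ge(E/\delta)^{25}$. For every deterministic learning law with $M$ trials, there are a task in $\mathcal C_N(E)$ and disturbances satisfying Assumption 1 such that*

$$\|\varepsilon(u_M)\|\ge\frac\delta{725}\Big(\frac E\delta\Big)^{1/F_{M+1}}.$$

*The system can be chosen stable, minimum-phase and of relative degree one. For a randomized law, the same bound holds with probability at least $1/4$ if $d_j$ may depend on $v_j$.*

*Proof.* Rescale inputs and outputs so that $R=\delta=1$. Put $h=E^{1/F_{M+1}}$ and $r=0$.

If $h<128$, take $G=2I$, $c=\pm c_0$ with $\|c_0\|=1$, and $d_j=-c$. The measurements do not depend on the sign, and every input has error at least $1$ for one of the two signs. This proves the claim, so assume $h\ge128$.

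*Step 1: parameters.* Let $P=\lfloor h^2/2^{14}\rfloor$, so that $P\ge1$ and $P\ge h^2/2^{15}$. Define

$$n_0=1,\qquad n_1=2,\qquad n_{l+1}=2^{2l+7}Pn_ln_{l-1}\quad(1\le l\le M).$$

The increasing numbers $\nu_l=2^{2l+11}Pn_l$ satisfy $\nu_{l+1}=\nu_l\nu_{l-1}$ and $\nu_0\le\nu_1\le h^2$. Hence $\nu_l\le h^{2F_{l+1}}$. In particular, $\nu_M\le E^2$ and $n:=n_{M+1}\le2^{-15}E^4$. Lemma 5.1 thus applies with this $n$ and $\xi=E^{-3}$.

Define the gains $\lambda_l=(2^{l+3}Pn_l)^{1/2}$. They increase with $l$, and satisfy $\lambda_1=2\lambda_0$ and $\lambda_M\le E/16$.

*Step 2: a random task.* Draw uniformly a chain

$$S_0\subset S_1\subset\dots\subset S_{M+1}=\{1,\dots,n\},\qquad|S_l|=n_l.$$

Let $\ell(k)$ be the least $l$ with $k\in S_l$. For $0\le l\le M$, put $\alpha_k^{(l)}=\lambda_{\max\{\ell(k),l\}}$ if $k\in S_M$, and $\alpha_k^{(l)}=0$ otherwise. Then $\alpha^{(l)}$ depends only on $S_l,\dots,S_M$. Define

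$$G=G(\alpha^{(0)}),\qquad u^*=\sqrt P\sum_{k\in S_M}\frac{\zeta_k}{\alpha_k^{(0)}},\qquad c=-Gu^*,\qquad\bar c=-\sqrt P\sum_{k\in S_M}\zeta_k.$$

We have $\varepsilon(u^*)=0$ and $\|u^*\|^2\le\sum_lPn_l/\lambda_l^2\le1/4$. By (20) and the Cauchy–Schwarz inequality,

$$\|c-\bar c\|\le3\xi\lambda_M\sqrt n\,\|u^*\|\le3/32.$$

Since $\|\bar c\|=\sqrt{Pn_M}\le E/16$, the task belongs to $\mathcal C_N(E)$.

*Step 3: each trial reveals one set.* Consider an ideal experiment in which trial $j$ is answered by

$$G(\alpha^{(l)})v_j+\bar c,\qquad l=M+1-j.$$

Fix the internal randomness of the law. By induction, $v_j$ depends only on $S_{l+1},\dots,S_{M+1}$, and $u_M$ depends only on $S_1,\dots,S_{M+1}$.

The true system produces this answer if

$$d_j=G(\alpha^{(l)}-\alpha^{(0)})v_j+\bar c-c.\tag{21}$$

The vector $\alpha^{(l)}-\alpha^{(0)}$ is supported on $S_{l-1}$, with entries in $[0,\lambda_l]$. Put $Z_j=\sum_{k\in S_{l-1}}\mu_k(v_j)$. By (19), the vector (21) has norm at most $\lambda_l\sqrt{Z_j}+1/16+3/32$.

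Given $S_{l+1},\dots,S_{M+1}$, the set $S_{l-1}$ is a uniform subset of $S_{l+1}$ of size $n_{l-1}$. Hence $\mathbb EZ_j\le n_{l-1}/n_{l+1}$, and Markov's inequality gives

$$\Pr\big(\lambda_l^2Z_j>1/4\big)\le\frac{4\lambda_l^2n_{l-1}}{n_{l+1}}=2^{-l-2}.$$

These probabilities sum to less than $1/4$ over $l\ge1$. In the real experiment, use (21) when its norm is at most $1$, and $d_j=0$ otherwise. Then Assumption 1 always holds, and the real and ideal experiments coincide with probability at least $3/4$.

*Step 4: the last gain stays hidden.* In the ideal experiment, condition on $S_1,\dots,S_{M+1}$ and let $k=\min S_1$. Then $u_M$ is fixed, whereas $\alpha_k^{(0)}$ equals $\lambda_0$ or $2\lambda_0$ with equal probability. By (20), the number

$$\langle\varepsilon(u_M),\zeta_k\rangle=\langle u^*-u_M,G^T\zeta_k\rangle$$

differs from $\sqrt P-\alpha_k^{(0)}\langle u_M,\zeta_k\rangle$ by at most $\frac92\xi\lambda_M\le1/12$. For every real $x$,

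$$\max\{|\sqrt P-x|,\ |\sqrt P-2x|\}\ge\sqrt P/3.$$

Thus, with probability at least $1/2$,

$$\|\varepsilon(u_M)\|\ge\frac{\sqrt P}3-\frac1{12}\ge\frac{\sqrt P}4\ge\frac h{725}.$$

By Step 3, this holds with probability at least $1/4$ in the real experiment. Averaging over the chain gives one fixed task with the stated property. $\square$

Theorems 4.1 and 5.2 prove (2). They also determine the number of trials needed for short trial lengths.

**Theorem 5.3.** *Fix $K\ge1000$, and let $\Lambda=\min\{N,E/\delta\}\ge3$. The least $M\ge1$ with $\mathcal E_N(M)\le K\delta$ equals*

$$\log_\varphi\ln\Lambda+O(1),$$

*where the $O(1)$ term is bounded by a constant depending only on $K$.*

*Proof.* We use $\varphi^{M-1}\le F_{M+1}\le\varphi^M$.

For the lower bound, apply Theorem 5.2 with $\delta\Lambda^{1/25}\le E$ in place of $E$. If $\mathcal E_N(M)\le K\delta$, then

$$F_{M+1}\ge\frac{\ln\Lambda}{25\ln(725K)}.$$

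For the upper bound, Remark 2 gives an error of at most $948\delta$ once $F_{M+1}\ge\log_2(E/\delta)$. It remains to obtain a bound in terms of $N$.

After the first trial, insert one extra trial with the impulse $v=(R,0,\dots,0)$. For $u\in\mathcal Q$ we have $\|u\|_v\le\|u\|_1/R\le\sqrt N$. By Lemma 3.1, the tracking error is then predicted to within $3\sqrt N\delta$ on all of $\mathcal Q$. Let $u_1$ minimize the norm of the predicted error over $\mathcal Q$, and let $e_1$ be that predicted error. Since $\eta=0$,

$$\|e_1\|\le3\sqrt N\delta,\qquad\|\varepsilon(u_1)-e_1\|\le3\sqrt N\delta.$$

Run Algorithm 1 from this pair with $h=2$ and with $M$ such that $2^{F_M}\ge\sqrt N$. Then (16) holds at $j=1$ with $\beta=364\delta$. The same induction gives an error of at most $946\delta$ after $M+1$ trials in total. $\square$

**Remark 3.** The lower bound uses worst-case disturbances of bounded energy, and systems whose order grows with $E/\delta$. It makes no claim for a fixed order, for independent random noise, or for disturbances bounded sample by sample. Doubly logarithmic numbers of adaptive rounds also occur in batched bandits (Perchet et al., 2016), where the cause is statistical.

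## 6. Illustrative examples

### 6.1. Toy example

This example adapts the worst-case quadratic of Nesterov (2004). Let $G=\mathcal T(1-z)$, $c=0$, $r=(1,0,\dots,0)$ and $R=2\sqrt N$. The input $(1,\dots,1)$ tracks exactly, so $\eta=0$ and we may take $E=1$.

Consider any method that starts from zero, evaluates one gradient per trial, and forms its inputs by linear combinations of earlier inputs and gradients. Projections onto $\mathcal Q$, or onto a box containing zero, are allowed. This includes the classical, fast and hybrid updates of Wang et al. (2023). Give the method the exact $G$ and undisturbed measurements.

Each gradient extends the support of the input by at most one sample. After $M<N$ trials, the error is therefore supported on its first $M+1$ entries, and these sum to one. Hence

$$\|\varepsilon(u_M)\|\ge(M+1)^{-1/2}.$$

For $N\ge10^6$, an error of $10^{-3}$ requires at least $10^6-1$ trials.

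Now let $\delta=10^{-6}$ and run Algorithm 1, without a model, with $h=2$ and $M=7$. Since $F_8=21$, Theorem 4.1 bounds the error by $946\cdot10^{-6}+2^{-20}<10^{-3}$.

### 6.2. Experiments fixed in advance

Adapting the probes to the measurements is essential. Let $r=0$, and suppose that $v_1,\dots,v_M\in\mathcal Q$ are chosen before any measurement. In Lemma 5.1, some index $k$ satisfies $\sum_j\mu_k(v_j)\le MR^2/n$.

Consider the two systems $G=G(\alpha)$ whose only nonzero gain is $\alpha_k=4E/R$ or $\alpha_k=8E/R$. For each, put $u^*=E\zeta_k/(2\alpha_k)$ and $c=-Gu^*$. Take $n$ large and $\xi$ small, depending only on $M$ and $E/\delta$. By (19) and (20), both tasks lie in $\mathcal C_N(E)$, and both are consistent with measuring $-E\zeta_k/2$ in every trial.

Step 4 of the proof of Theorem 5.2 then gives an error of at least $E/7$ for one of them. Thus, on sufficiently long trials, a fixed number of predetermined experiments reduces the worst-case error by at most a constant factor.

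## 7. Conclusion

This paper determines the optimal speed of data-driven ILC for unknown SISO linear time-invariant systems with limited input energy, energy-bounded output disturbances, and a reference that is trackable with half of the input limit. On long trials, the minimax error after $M$ trials is of order $\delta(E/\delta)^{1/F_{M+1}}$. Reaching a large fixed multiple of $\delta$ takes $\log_\varphi\ln\min\{N,E/\delta\}+O(1)$ trials. The optimal method uses minimum-phase probes shaped by the current input and error, followed by a convex update.

The constants have not been optimized, the one in Theorem 4.3 is very large, and the method has not been tested numerically. The probes may have a large initial peak, so the results do not transfer to amplitude constraints. Whether (2) holds with no input margin is left open.

## References

Aarnoudse, L., & Oomen, T. (2021). *Conjugate gradient MIMO iterative learning control using data-driven stochastic gradients*. arXiv:2111.08445.

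Bolder, J., Kleinendorst, S., & Oomen, T. (2018). Data-driven multivariable ILC: Enhanced performance by eliminating L and Q filters. *International Journal of Robust and Nonlinear Control, 28*(12), 3728–3751.

Bourgain, J. (1984). New Banach space properties of the disc algebra and $H^\infty$. *Acta Mathematica, 152*, 1–48.

Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). *The matrix-vector complexity of $Ax=b$*. arXiv:2602.04842.

de Rozario, R., & Oomen, T. (2019). Data-driven iterative inversion-based control: Achieving robustness through nonlinear learning. *Automatica, 107*, 342–352.

Devolder, O., Glineur, F., & Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming, 146*, 37–75.

Halikias, D., & Townsend, A. (2022). *Structured matrix recovery from matrix-vector products*. arXiv:2212.09841.

Helson, H., & Szegő, G. (1960). A problem in prediction theory. *Annali di Matematica Pura ed Applicata, 51*, 107–138.

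Janssens, P., Pipeleers, G., & Swevers, J. (2011). Model-free iterative learning control for LTI systems and experimental validation on a linear motor test setup. In *Proceedings of the American Control Conference*. San Francisco, CA, USA.

Janssens, P., Pipeleers, G., & Swevers, J. (2013). A data-driven constrained norm-optimal iterative learning control framework for LTI systems. *IEEE Transactions on Control Systems Technology, 21*(2), 546–551.

Jiang, Z., & Chu, B. (2022). Norm optimal iterative learning control: A data-driven approach. *IFAC-PapersOnLine, 55*(12), 482–487.

Kim, K.-S., & Zou, Q. (2013). A modeling-free inversion-based iterative feedforward control for precision output tracking of linear time-invariant systems. *IEEE/ASME Transactions on Mechatronics, 18*(6), 1767–1777.

Kislyakov, S. V. (1999). Interpolation of $H^p$-spaces: Some recent developments. *Israel Mathematical Conference Proceedings, 13*, 102–140.

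Nesterov, Y. (2004). *Introductory lectures on convex optimization: A basic course*. Kluwer Academic Publishers.

Perchet, V., Rigollet, P., Chassang, S., & Snowberg, E. (2016). Batched bandit problems. *The Annals of Statistics, 44*(2), 660–681.

Venkatasubramanian, J., Köhler, J., Cannon, M., & Allgöwer, F. (2024). *Robust targeted exploration for systems with non-stochastic disturbances*. arXiv:2412.20426.

Wang, J., Hemelhof, L., Markovsky, I., & Patrinos, P. (2023). *Fast data-driven iterative learning control for linear system with output disturbance*. arXiv:2312.14326.

Willems, J. C., Rapisarda, P., Markovsky, I., & De Moor, B. (2005). A note on persistency of excitation. *Systems & Control Letters, 54*(4), 325–329.
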